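# ARCSINE LAWS FOR THE MEYER–POLAK DECOMPOSITION ALGORITHM ON A CLASS OF PLANAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION.

The decomposition algorithm of Meyer and Polak [1] seeks the least cost $\hat\lambda$ at which a reachable set meets a target, by way of a sequence of lower estimates $\lambda_i$. Unlike its predecessors, it allows these estimates to fall as well as rise. It is shown in [1] that their supremum is $\hat\lambda$, and it is remarked, without an example, that they need not converge. This paper asks whether such oscillation is the exception or the rule, and whether it obeys a law.

We answer this question when the state space is a plane, the target is a point, and the cost of reaching a state is smooth and strongly convex. The algorithm leaves one choice open, and we consider two rules for making it. With either rule, the estimates fail to converge for almost every starting point.

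The first rule is available when the smallest reachable set meets the normal line at the target, and for it we determine the law of the oscillation. For a random start with a density, the rescaled errors converge to a process built from the zeros of a Brownian motion. This process does not depend on the cost. If the algorithm is stopped as soon as its error is at most $\varepsilon$, the squared final error divided by $\varepsilon^2$ tends to the arcsine distribution. For minimum-energy problems the estimates themselves, in a logarithmic average, follow an arcsine law truncated at the least admissible cost.

The algorithm is a relative of those of Frank and Wolfe [2] and Gilbert [3], which work with one known set. On strongly convex sets, Garber and Hazan [5] bound the distance error of these methods by $O(1/i)$. Halbey et al. [6] match this bound on a ball with specially constructed starts, while observing faster convergence from other starts. Grimmer and Liu [7] give a lower bound in high dimension. For the present class of problems and the first rule, we find that $1/i$ is the sharp order on *every* nonterminating run, in every dimension. The study of optimization algorithms as dynamical systems is developed in [8].

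The source of the arcsine laws is that inversion in the unit circle turns the algorithm into a variant of Boole's map $x\mapsto x-1/x$ [9]. Arcsine laws and functional limit theorems for such maps are due to Thaler [10] and Sera [11], among others. Their theorems concern one fixed recurrent map. They do not apply here, since our map has a growing coefficient which depends on the past of the orbit. We use instead the action of analytic maps on Cauchy distributions, an idea found in [12] and [13], together with a mixing argument of Rényi [14].

## II. THE POINT TARGET PROBLEM AND PRELIMINARIES.

**Problem 1:** Let $J$ be a $C^\infty$ function on $E^n$ with $mI\le\nabla^2J\le MI$, $m>0$, and $\nabla J(0)\ne0$. Let $R(\lambda)=\{y\mid J(y)\le\lambda\}$, and let $\min J\le\lambda_{\min}<J(0)$. Find the least $\lambda\ge\lambda_{\min}$ for which $R(\lambda)$ contains the origin.

The solution is $\hat\lambda=J(0)$; our concern is how the algorithm approaches it. Write $\nabla J(0)=-\gamma e$, with $\gamma>0$ and $\|e\|=1$, and put $c_0=m/\gamma$, $c_1=M/\gamma$. Strong convexity gives

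$$\langle e,y\rangle\ge \tfrac12c_0\|y\|^2\qquad\text{for all }y\in R(\hat\lambda).\tag{1}$$

**Definition 1.** For $y\neq0$, let $w(y)$ be the minimizer of $J$ on the hyperplane $\{x\mid\langle y,x\rangle=0\}$.

At $w=w(y)$ the gradient of $J$ is a multiple of $y$, and so is orthogonal to $w$. Hence

$$\gamma\langle e,w\rangle=\int_0^1\langle w,\nabla^2J(\sigma w)w\rangle\,d\sigma,\qquad 0\le\hat\lambda-J(w)\le\tfrac12M\|w\|^2.\tag{2}$$

For Problem 1, Algorithm 1 of [1] takes the following form.

**Algorithm 1:**

*Step 0:* Choose $y_0\in R(\lambda_{\min})$ and put $i=0$.

*Step 1:* Stop if $y_i=0$.

*Step 2:* Test whether $\langle y_i,\cdot\rangle$ is positive throughout $R(\lambda_{\min})$. Put $\lambda_i=J(w(y_i))$ if it is, and $\lambda_i=\lambda_{\min}$ if it is not.

*Step 3:* Choose $w_i\in R(\lambda_i)$ with $\langle y_i,w_i\rangle\le0$.

*Step 4:* Let $y_{i+1}$ be the point of the segment $[y_i,w_i]$ nearest the origin. Increase $i$ by one and return to Step 1.

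All the points $y_i,w_i$ lie in $R(\hat\lambda)$. As in [1], we put $\mu_i=\max_{j\le i}\lambda_j$. When the test in Step 2 succeeds, $\lambda_i>\lambda_{\min}$ and the only possible choice is $w_i=w(y_i)$.

**Definition 2.** When the test fails, *Rule A* again takes $w_i=w(y_i)$, while *Rule B* takes the minimizer of $\langle y_i,\cdot\rangle$ on $R(\lambda_{\min})$. Whenever Rule A is used, we assume that

$$R(\lambda_{\min})\text{ meets the line spanned by }e.\tag{3}$$

Condition (3) holds for all $\lambda_{\min}$ close enough to $\hat\lambda$, and it makes Rule A admissible. Indeed, by (1), $\langle y_i,\cdot\rangle$ is positive at the point given by (3). If the test fails, the convex set $R(\lambda_{\min})$ therefore meets the hyperplane, and so contains $w(y_i)$. Thus, under Rule A,

$$\lambda_i=\max\{\lambda_{\min},J(w(y_i))\}.$$

**Definition 3.** For $y_i\ne0$, let $p_i=y_i/\|y_i\|^2$ and $t_i=\langle e,p_i\rangle$. By (1), $t_i>0$.

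**Lemma 1.** Let $w_i^\perp$ be the component of $w_i$ orthogonal to $y_i$. If $w_i^\perp=0$, then $y_{i+1}=0$. Otherwise

$$p_{i+1}=p_i+(1-\langle p_i,w_i\rangle)\,w_i^\perp/\|w_i^\perp\|^2.\tag{4}$$

*Proof:* In the first case the segment contains the origin. In the second, $\langle y_i,w_i\rangle\le0$ places the nearest point strictly inside the segment. So $p_{i+1}$ is the vector in the span of $y_i$ and $w_i$ whose inner product with each of them is 1. The right side of (4) has these properties. ∎

**Theorem 1.** In every dimension:

(i) for any choices in Step 3, $\|y_i\|\le2/(c_0i)$;

(ii) under Rule A, $\|y_i\|\le1/(c_0i)$, and every run which does not stop satisfies $\limsup i\|y_i\|\ge1/c_1$ and $\hat\lambda-\mu_i=O(1/i)$.

*Proof:* (i) The vector $w_i^\perp-w_i$ is a nonnegative multiple of $y_i$. By (1), $\langle e,w_i^\perp\rangle\ge\langle e,w_i\rangle\ge\frac12c_0\|w_i^\perp\|^2$. Hence (4) gives $t_{i+1}\ge t_i+c_0/2$. Finally, $\|y_i\|\le1/t_i$.

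(ii) Now $p_{i+1}=p_i+w_i/\|w_i\|^2$. By (2) and orthogonality,

$$c_0\le t_{i+1}-t_i\le c_1,\qquad\|p_{i+1}\|^2=\|p_i\|^2+\|w_i\|^{-2}.\tag{5}$$

This gives the upper bound. It also gives $\sum_{j<i}\|w_j\|^{-2}\ge(c_0i)^2-\|p_0\|^2$. Thus $\min_{j<i}\|w_j\|^2=O(1/i)$, and (2) bounds $\hat\lambda-\mu_i$. Along a subsequence $w_i\to0$. Since $\nabla J(w_i)$ is a multiple of $y_i$ and $t_i>0$, along this subsequence $y_i/\|y_i\|\to e$, that is, $t_i\|y_i\|\to1$. The lower bound follows from $t_i\le t_0+c_1i$. ∎

*Remark:* The second relation in (5) is familiar from Dantzig's analysis of von Neumann's algorithm [4]. By itself it yields only the order $i^{-1/2}$.

## III. THE PLANAR CASE OF PROBLEM 1.

In Sections III to V we take $n=2$ and $e=(1,0)$, and we write $p_i=(t_i,t_iz_i)$. Thus $z_i$ is the slope of $y_i$. Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$, regarded as a circle, and let $\mathcal F$ be the set of smooth complex functions on it.

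**Definition 4.** For $z\in\overline{\mathbb R}$, let $v$ be a unit vector parallel to $(z,-1)$, with $v=e$ for $z=\infty$. Let $w$ minimize $J$ on the line spanned by $v$. Put

$$\ell(z)=J(w),\qquad c(z)=\frac1\gamma\int_0^1\langle v,\nabla^2J(\sigma w)v\rangle\,d\sigma,\qquad k(z)=(1+z^2)c(z).$$

By the implicit function theorem, $\ell,c\in\mathcal F$. Also $c_0\le c\le c_1$, and $\ell$ maps $\overline{\mathbb R}$ onto $[\min J,\hat\lambda]$.

We have $w=0$ only when $z=0$. Otherwise (2) gives $w/\|w\|^2=(c(z),-c(z)/z)$. So a step with $w_i=w(y_i)$ is the map $\Phi(t,z)=(t',z')$, where

$$t'=t+c(z),\qquad z'=z-\frac{k(z)}{t'z}.\tag{6}$$

We study $\Phi$ on the whole half-plane $t>0$, without assuming (3). Its Jacobian is $1-(k(z)/z)'/(t+c(z))$, which for each $z\neq 0$ vanishes for at most one $t$. Hence preimages of null sets are null. In particular, the orbits which reach $z=0$ form a null set, which we discard.

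We write $\mathbf i=\sqrt{-1}$ and $\langle x\rangle=\sqrt{1+x^2}$. The symbol $F[x_0,\dots,x_j]$ denotes a divided difference, with repeated nodes allowed.

**Lemma 2.** For $F\in\mathcal F$ and $j\ge1$,

$$|F[x_0,\dots,x_j]|\le C/(\langle x_0\rangle\cdots\langle x_j\rangle),$$

where $C$ depends only on $j$ and the $C^{j+2}$ norm of $F$. A bound of the same form holds for $k$ when $j\ge3$. Moreover $k'(x)=O(\langle x\rangle)$ and $k''$ is bounded.

*Proof:* For $\zeta(x)=(x-\mathbf i)/(x+\mathbf i)$, and for $1/\zeta$, the bound holds with equality and $C=2$. Leibniz's rule expresses the divided difference of $\zeta^l$ as a sum of at most $|l|^j$ products. Each product has at most $j$ factors of positive order, and every node occurs in one of them. Since $|\zeta|=1$, the bound holds for $\zeta^l$ with $C=(2|l|)^j$. Now sum the Fourier series of $F$ in powers of $\zeta$.

Expanding $c$ at infinity shows that $k$ is a quadratic polynomial plus a member of $\mathcal F$. This gives the remaining claims. ∎

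**Definition 5.** Let $\nu$ be the measure $dt\,dz/(\pi k(z))$. Let $L$ be the transfer operator of $\Phi$, defined by $\int A\cdot(A'\circ\Phi)\,d\nu=\int(LA)A'\,d\nu$. For $\operatorname{Im}\xi>0$ and $0\le\beta\le1$, put

$$H_\xi(x)=\xi+\frac{1+\xi^2}{x-\xi},\qquad h_\xi(x)=\operatorname{Im}H_\xi(x)=\frac{(1+x^2)\operatorname{Im}\xi}{|x-\xi|^2},$$

$$V_\xi(x)=\frac{(1+\xi^2)k(x)}{\xi(x-\xi)^2},\qquad\varphi_\beta(\xi)=\sqrt{\beta(1+\xi^2)-1}.$$

The radicand never lies in $[0,\infty)$, and we take the root in the upper half-plane. Then $\varphi_\beta(\xi)$ is smooth in $\beta$, with $\varphi_1(\xi)=\xi$ and $\varphi_0(\xi)=\mathbf i$. Note that $H_\xi,V_\xi\in\mathcal F$ and $h_{\mathbf i}=1$.

Let $\kappa$ be the standard Cauchy law $dx/(\pi(1+x^2))$. The measure $h_\xi\,d\kappa$ is the Poisson kernel at $\xi$. By uniqueness of Poisson integrals, the $h_\xi$ span a dense subspace of $C(\overline{\mathbb R})$.

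**Lemma 3.** As $t'\to\infty$, uniformly in $z'$, the following hold at the point $(t',z')$:

(i) $L1=1+O(t'^{-2})$;

(ii) $LF=F+O(1/t')$ for $F\in\mathcal F$, uniformly on sets bounded in $C^4$;

(iii) $LH_\xi=H_\xi-V_\xi/t'+O(t'^{-2})$, uniformly for $\xi$ in compact subsets of the upper half-plane.

*Proof:* Put $\Pi(x)=t'x(x-z')-k(x)$. For large $t'$ this function is strongly convex, and it is negative at $0$ and at $z'$. So it has exactly two roots $z_-<z_+$, and both $0$ and $z'$ lie between them. By (6), the preimages of $(t',z')$ are the points $(t'-c(z_\pm),z_\pm)$. We factor

$$\Pi(x)=(x-z_+)(x-z_-)\Theta(x),\qquad\Theta(x)=t'-k[z_+,z_-,x]=t'+O(1).$$

At the preimages, the Jacobian of $\Phi$ is $\Pi'(z_\pm)/(t'z_\pm)>0$, and $k(z_\pm)=t'z_\pm(z_\pm-z')$. Therefore $L$ gives them the weights

$$\frac{k(z')}{(z_\pm-z')\Pi'(z_\pm)}=\frac{k(z')}{(z_\pm-z')(z_\pm-z_\mp)\Theta(z_\pm)}.$$

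Since $\Pi(z')=-k(z')$, we obtain for any function $F$ of the slope the identity

$$LF(t',z')-F(z')=k(z')\,(F/\Theta)[z_+,z_-,z'].\tag{7}$$

For $j=1,2$, Lemma 2 gives

$$\Theta[x_0,\dots,x_j]=-k[z_+,z_-,x_0,\dots,x_j]=O\bigl(1/(\langle x_0\rangle\cdots\langle x_j\rangle)\bigr).$$

By the quotient rule, the corresponding differences of $1/\Theta$ obey the same bound with an extra factor $t'^{-2}$. Also $k(z')\le c_1\langle z_+\rangle\langle z_-\rangle\langle z'\rangle$, since $z'$ lies between the roots. Applying Leibniz's rule to (7), we get for $F\in\mathcal F$

$$LF(t',z')-F(z')=\frac{k(z')}{t'}F[z_+,z_-,z']+O(t'^{-2}).\tag{8}$$

With Lemma 2, this proves (i) and (ii).

For (iii), the relations $\Pi(0)=-k(0)$ and $\Pi[z_+,z_-]=0$ give

$$z_+z_-=O(1/t'),\qquad z_++z_--z'=k[z_+,z_-]/t'=O(\langle z_+\rangle\langle z_-\rangle/t').$$

As $|z_\pm-\xi|$ is comparable to $\langle z_\pm\rangle$, it follows that

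$$\xi(\xi-z')=(z_+-\xi)(z_--\xi)\bigl(1+O(1/t')\bigr).$$

Now insert $H_\xi[z_+,z_-,z']=(1+\xi^2)/\bigl((z_+-\xi)(z_--\xi)(z'-\xi)\bigr)$ in (8). ∎

From here on we use $t$, rather than the number of iterations, as a clock.

**Definition 6.** For $s>t_0$, let $X(s)=(t_i,z_i)$ and $z(s)=z_i$, where $t_i<s\le t_{i+1}$. Thus $X(s)$ is the only point of the orbit in

$$\Sigma_s=\{(t,z)\mid t<s\le t+c(z)\}.$$

For $s>c_1$, the restriction of $\nu$ to $\Sigma_s$ is a probability $P_s$, under which $z$ has law $\kappa$. We write $\mathbb E_s$ for expectation when the orbit starts from $P_s$.

A bounded function $A$ on $\Sigma_s$ extends to the region $t\ge s$ by the recursion $A=LA$. For $s'\ge s$, let $L_{s,s'}A$ be the restriction of this extension to $\Sigma_{s'}$. The extension equals $\sum_{j\geq0}L^j(1_{\Sigma_s}A)$, and each orbit from $\Sigma_s$ visits $\Sigma_{s'}$ once. Hence

$$\mathbb E_s[A(X(s))\,A'(X(s'))]=\mathbb E_{s'}[(L_{s,s'}A)\,A'].\tag{9}$$

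**Lemma 4.** Fix $\xi$, and let $\beta=(s/s')^2$. As $s\to\infty$, uniformly in $s'\ge s$ and on $\Sigma_{s'}$,

$$L_{s,s'}h_\xi=h_{\varphi_\beta(\xi)}+O(1/s).$$

In particular, under $P_s$ the law of $X(s')$ has density $1+O(1/s)$ with respect to $P_{s'}$.

*Proof:* For $t\ge s-c_1$, put $\xi(t)=\varphi_{(s-c_1)^2/t^2}(\xi)$ and $U(t,x)=H_{\xi(t)}(x)$. The curve $\xi(t)$ stays in a compact subset of the upper half-plane which does not depend on $s$. We have

$$\xi'(t)=-\frac{1+\xi(t)^2}{t\,\xi(t)},\qquad\partial_\xi H_\xi(x)=\frac{1+x^2}{(x-\xi)^2}.$$

So $c\,\partial_tU=-V_{\xi(t)}/t$ and $\partial_t^2U=O(t^{-2})$. For $t'\ge s$, Taylor's formula gives

$$U(t'-c(x),x)=H_{\xi(t')}(x)+V_{\xi(t')}(x)/t'+O(t'^{-2}).$$

When we apply Lemma 3, the terms of order $1/t'$ cancel, leaving $LU=U+O(t'^{-2})$.

Let $\overline U$ be the recursive extension of the restriction of $U$ to $\Sigma_s$. Let $d_j$ be the supremum of $|\overline U-U|$ over the part of its domain where $t<s+jc_0$. Then $d_0=0$, and

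$$d_{j+1}\le(1+\delta_j)d_j+\delta_j,\qquad\delta_j=C(s+jc_0)^{-2}.$$

Since $\sum\delta_j=O(1/s)$, we get $\overline U=U+O(1/s)$.

The case $\xi=\mathbf i$ gives $L_{s,s'}1=1+O(1/s)$, so the positive operators $L_{s,s'}$ are uniformly bounded. Finally, $\xi(t)=\xi+O(1/s)$ on $\Sigma_s$, and $\xi(t)=\varphi_\beta(\xi)+O(1/s)$ on $\Sigma_{s'}$. Take imaginary parts. ∎

## IV. A LIMIT THEOREM FOR THE SLOPES.

**Definition 7.** Let $B$ be a standard Brownian motion. Let $D(a)$ be its first zero after time $a$, and let $g$ be its last zero before time 1. For $\tau>0$, put

$$Z(\tau)=\operatorname{sgn}B(\tau^2)\,\sqrt{D(\tau^2)/\tau^2-1}.$$

**Lemma 5.** The process $Z$ is Markov, and each $Z(\tau)$ has law $\kappa$. For $\tau<\tau'$ and $\beta=(\tau/\tau')^2$,

$$\mathbb E[h_\xi(Z(\tau))\mid Z(\tau')]=h_{\varphi_\beta(\xi)}(Z(\tau')).$$

*Proof:* By the reflection principle, given $B(a)$, the variable $D(a)-a$ has the law of $B(a)^2/G^2$, with $G$ an independent standard normal variable. So $\tau Z(\tau)$ is Cauchy with scale $\tau$.

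Condition on $B$ up to the stopping time $D(\tau^2)=\tau^2(1+x^2)$, where $x=Z(\tau)$. If $\beta(1+x^2)>1$, the same excursion straddles $\tau'^2$, and $Z(\tau')=\operatorname{sgn}(x)\sqrt{\beta(1+x^2)-1}$. If $\beta(1+x^2)<1$, the strong Markov property shows that $Z(\tau')$ is Cauchy with scale $\sqrt{1-\beta(1+x^2)}$.

Let $\tilde F$ be the harmonic extension of $F\in C(\overline{\mathbb R})$, and extend $\varphi_\beta$ continuously to the real axis. In both cases the conditional mean of $F(Z(\tau'))$ is $\tilde F(\varphi_\beta(x))$. This proves the Markov property. Since $\tilde F\circ\varphi_\beta$ is bounded and harmonic,

$$\mathbb E[h_\xi(Z(\tau))F(Z(\tau'))]=\tilde F(\varphi_\beta(\xi))=\mathbb E[h_{\varphi_\beta(\xi)}(Z(\tau'))F(Z(\tau'))].\qquad∎$$

**Theorem 2.** The orbits of $\Phi$ have the following properties.

(i) If $(t_0,z_0)$ has a probability density, then as $s\to\infty$ the finite-dimensional distributions of $\tau\mapsto z(\tau s)$ converge to those of $Z$.

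(ii) For almost every $(t_0,z_0)$ and every $F\in C(\overline{\mathbb R})$,

$$\frac1{\log s}\int_{t_0}^sF(z(t))\frac{dt}t\to\int F\,d\kappa.$$

*Proof:* Fix $s_0$ so large that the densities in Lemma 4 are at most 2 for $s\ge s_0$. Preimages of null sets under $\Phi$ are null. So, on the event $t_0<s_0$, the law of $X(s_0)$ is absolutely continuous with respect to $P_{s_0}$. Since $s_0$ can be arbitrarily large, it suffices to prove (ii) under $P_{s_0}$, and (i) under laws $\varrho\,dP_{s_0}$. By approximation in $L^1$, we may take the density $\varrho$ to be bounded.

(i) By Lemma 5, the rule $S_\beta h_\xi=h_{\varphi_\beta(\xi)}$ extends to a contraction $S_\beta$ of $C(\overline{\mathbb R})$. Since the $h_\xi$ span a dense subspace, two facts hold for every continuous $F$. First, $S_\beta F\to\int F\,d\kappa$ uniformly as $\beta\to0$. Second, by Lemma 4, $L_{s,s'}F-S_{(s/s')^2}F\to0$ uniformly as $s\to\infty$ with $s'\ge s$.

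Fix $\tau_1<\dots<\tau_l$ and real continuous functions $F_1,\dots,F_l$ on $\overline{\mathbb R}$. Put

$$G_s=\prod_jF_j(z(\tau_js)),\qquad\Gamma=\mathbb E\prod_jF_j(Z(\tau_j)).$$

Let $F_1^*=F_1$ and $F_{j+1}^*=F_{j+1}\,S_{(\tau_j/\tau_{j+1})^2}F_j^*$. Lemma 5 gives $\Gamma=\int F_l^*\,d\kappa$. Applying (9) $l$ times gives

$$\mathbb E_{\tau_1s}[G_s\,A'(X(s'))]=\mathbb E_{s'}[(S_{(\tau_ls/s')^2}F_l^*)\,A']+o(1)$$

as $s\to\infty$, uniformly for $s'\ge\tau_ls$ and $|A'|\le1$. Subtracting $\Gamma$ times the same relation for the constant 1, we obtain, uniformly for $|A'|\le1$,

$$\mathbb E_{\tau_1s}[(G_s-\Gamma)A'(X(s'))]\to0\qquad\text{as }s\to\infty,\ s'/s\to\infty.\tag{10}$$

We conclude by Rényi's argument. Suppose that $\mathbb E_{s_0}[\varrho\,(G_s-\Gamma)]$ has constant sign and modulus at least $\eta>0$ on an unbounded set of $s$. Choose $s_1<\dots<s_r$ in this set, with $\tau_1s_1\geq s_0$, and let $\Delta=r^{-1}\sum_j(G_{s_j}-\Gamma)$. Then

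$$\eta^2\le\|\varrho\|_\infty^2\,\mathbb E_{s_0}\Delta^2\le2\|\varrho\|_\infty^2\,\mathbb E_{\tau_1s_1}\Delta^2.$$

In a cross term of $\Delta^2$ with indices $j<j'$, Lemma 4 lets us replace $\mathbb E_{\tau_1s_1}$ by $\mathbb E_{\tau_1s_j}$ with error $O(1/s_1)$. Moreover $G_{s_{j'}}$ is a bounded function of $X(\tau_1s_{j'})$. By (10), all cross terms become arbitrarily small when $s_1$ and the ratios $s_{j+1}/s_j$ are large. Hence $\eta^2\le C/r$ for every $r$, a contradiction. So the mean of $G_s$ tends to $\Gamma$, which proves (i).

(ii) It suffices to treat $F=h_\xi-1$ for a countable dense set of $\xi$. Let $f(a)=F(z(\exp a))$. Since $h_{\varphi_\beta(\xi)}-1=O(\beta)$ uniformly, (9) and Lemma 4 give, for large $b\le a\le a'$,

$$\mathbb E_{\exp b}[f(a)f(a')]=O\bigl(\exp(-2(a'-a))+\exp(-b)\bigr).$$

Split the integral $I_r=\int_{\log s_0}^rf(a)\,da$ at $b=\log r$. The first part is $O(\log r)$. The second has mean square $O(r)$ under $P_{\exp b}$, and hence under $P_{s_0}$. Thus $\mathbb E_{s_0}(I_r/r)^2=O(1/r)$. By the Borel–Cantelli lemma, $I_r/r\to0$ almost surely along the squares. Since $f$ is bounded, the same holds along all $r$. ∎

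## V. THE COST ESTIMATES AND THE STOPPING RULE.

We return to Algorithm 1 in the plane. We assume $\lambda_{\min}>\min J$, so that the set of starting points has positive area.

**Theorem 3.** For almost every $y_0\in R(\lambda_{\min})$, under either rule, the algorithm does not stop and $\{\lambda_i\}$ does not converge. More precisely:

(i) under Rule A, for every continuous $f$,

$$\frac{\sum_{j\le i}f(\lambda_j)/t_j}{\sum_{j\le i}1/t_j}\to\frac{\int f(\max\{\lambda_{\min},\ell(z)\})\,dz/k(z)}{\int dz/k(z)},\tag{11}$$

and every point of $[\lambda_{\min},\hat\lambda]$ is an accumulation point of $\{\lambda_i\}$;

(ii) under Rule B, $\lambda_i=\lambda_{\min}$ infinitely often, while $\limsup\lambda_i=\hat\lambda$.

*Proof:* (i) The interval $(t_j,t_{j+1}]$ contributes $F(z_j)c(z_j)/t_j+O(t_j^{-2})$ to the integral in Theorem 2(ii), and the errors are summable. Take $F=f(\max\{\lambda_{\min},\ell\})/c$, then $F=1/c$, and divide. The limiting law has support $[\lambda_{\min},\hat\lambda]$, because $\ell$ is continuous with range $[\min J,\hat\lambda]$.

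(ii) We first show that a step in which the test fails also pulls null sets back to null sets. Write $p_i=ru$, with $u=(\cos\theta,\sin\theta)$ and $u^\perp=du/d\theta$. Write $w_i=au+bu^\perp$, where $a\le0$. Here $b\ne0$, since otherwise the origin would lie between two other points of $R(\hat\lambda)$, contrary to (1).

Let $\omega>0$ be the radius of curvature of the boundary of $R(\lambda_{\min})$ at $w_i$. Then $dw_i/d\theta=-\omega u^\perp$, so $a_\theta=b$ and $b_\theta=-a-\omega$. By (4), $p_{i+1}=ru+\sigma u^\perp$ with $\sigma=(1-ra)/b$. The Jacobian with respect to $(r,\theta)$ is

$$r+\sigma_\theta+\sigma\sigma_r=(1-ra)\omega/b^2>0.$$

Consequently, for almost every $y_0$, no iterate lies on the line $z=0$ or in the exceptional set of Theorem 2(ii).

If $\lambda_i>\lambda_{\min}$ for all $i\ge j$, the run from $y_j$ is an orbit of $\Phi$ which avoids the nonempty open set $\{\ell<\lambda_{\min}\}$. This puts $y_j$ in the exceptional set. So $\lambda_i=\lambda_{\min}$ infinitely often. Finally, $\sup\lambda_i=\hat\lambda$ for every infinite run [1, Theorem 6], and the supremum is not attained when no $z_i$ is zero. ∎

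*Remark:* By (5), $t_j$ is comparable to $j$. So under Rule A the estimates visit each open subinterval of $[\lambda_{\min},\hat\lambda]$ on a set of iterations of positive lower logarithmic density.

**Definition 8.** Let $N=N(\varepsilon)$ be the first $i$ with $\|y_i\|\le\varepsilon$; this is the stopping rule used for the computations in [1]. Let $\mathcal A$ be an arcsine variable, with density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$.

The law of $\mathcal A$ is that of $\cos^2\theta$ with $\theta$ uniform. It is therefore the law of $1/D(1)=1/(1+Z(1)^2)$. By Lévy's arcsine law, it is also the law of $g$.

**Theorem 4.** Suppose that Rule A is used and that $y_0$ has a probability density. Then:

(i) as $\varepsilon\to0$, $\|y_N\|^2/\varepsilon^2$ converges in law to $\mathcal A$;

(ii) as $\varepsilon\to0$, $\varepsilon N$ converges in law to $\int_0^{\sqrt g}d\tau/c(Z(\tau))$, and

$$\mathbb E[\varepsilon N]\to\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\cos\theta}{c(\tan\theta)}\,d\theta;$$

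(iii) the sequence $i^2(\hat\lambda-\mu_i)$ is bounded in probability.

*Proof:* Put $Y(s)=\|y_i\|^{-2}=t_i^2(1+z_i^2)$ for $t_i<s\le t_{i+1}$. By Theorem 2(i), in finite-dimensional distributions,

$$\bigl(\varepsilon^2Y(\tau/\varepsilon),\,z(\tau/\varepsilon)\bigr)\to\bigl(D(\tau^2),\,Z(\tau)\bigr).\tag{12}$$

(i) Fix $\eta\in(0,1)$, put $s=(1-\eta)/\varepsilon$, and suppose that $Y(s)\ge\varepsilon^{-2}$. Every $j\ge N$ with $t_j<s$ satisfies $1+z_j^2\ge(1-\eta)^{-2}$, and so $z_j^2\ge\eta$. For these $j$,

$$\|p_{j+1}\|^2-\|p_j\|^2=c(z_j)^2(1+z_j^{-2})\le2c_1^2/\eta.$$

There are $O(1/\varepsilon)$ of them, so $\varepsilon^2\|p_N\|^2=\varepsilon^2Y(s)+O(\varepsilon/\eta)$.

By (12), $\varepsilon^2Y(s)$ converges in law to $D((1-\eta)^2)$. This variable equals $D(1)$, and exceeds 1, outside an event whose probability tends to zero with $\eta$. Hence $\varepsilon^2\|p_N\|^2$ converges in law to $D(1)$.

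(ii) The interval $(t_i,t_{i+1}]$ has length $c(z_i)$, and $t_i<1/\varepsilon$ for $i<N$. Therefore

$$\varepsilon N=\int_0^1\frac{1\{\varepsilon^2Y(\tau/\varepsilon)<1\}}{c(z(\tau/\varepsilon))}\,d\tau+O(\varepsilon),$$

where the integrand is taken to be zero for $\tau\le\varepsilon t_0$. The integrand is bounded, and $D(\tau^2)$ has no atoms. By (12) and dominated convergence, every moment of the integral tends to the corresponding moment of $\int_0^11\{D(\tau^2)<1\}\,d\tau/c(Z(\tau))$. For bounded variables this gives convergence in law.

Almost surely, the condition $D(\tau^2)<1$ means $\tau<\sqrt g$. With $Z(\tau)=\tan\theta$ it also means $\tau<\cos\theta$, and $\theta$ is uniform. This gives the mean.

(iii) Take $\varepsilon=1/(c_0i)$, so that $N\le i$ by Theorem 1. With probability tending to one, $N\ge1$. Then (2) and (5) give

$$\hat\lambda-\mu_i\le\tfrac12M\|w_{N-1}\|^2\le\frac{M\varepsilon^2}{2(\varepsilon^2\|p_N\|^2-1)}.$$

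The quantity in parentheses converges in law to $D(1)-1$, which is positive almost surely. ∎

## VI. DISCRETE MINIMUM-ENERGY PROBLEMS.

Consider the minimum-energy problem of [1, Section IV] with the target at the origin. The terminal state is $r_0+\sum_jr_ju^j$, the cost is $\sum_j(u^j)^2$, and $|u^j|\le1$. Suppose that $r_0\ne0$, that the Gramian $W=\sum_jr_jr_j^T$ is invertible, and that $\hat\lambda\le1$. The control bounds are then redundant for $\lambda\le\hat\lambda$, and we obtain Problem 1 with

$$J(y)=\langle y-r_0,W^{-1}(y-r_0)\rangle.\tag{13}$$

The minimum of $J$ on the line spanned by $e$ is $\hat\lambda\bigl(1-1/(\langle e,We\rangle\langle e,W^{-1}e\rangle)\bigr)$. By Kantorovich's inequality, (3) holds whenever $\lambda_{\min}\ge\hat\lambda(\chi-1)^2/(\chi+1)^2$, where $\chi$ is the condition number of $W$.

**Theorem 5.** Let $J$ be given by (13), with $n=2$ and $\lambda_{\min}>0$, and let Rule A be used. Then the limit in (11) equals $\mathbb Ef(\max\{\lambda_{\min},\hat\lambda\mathcal A\})$.

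*Proof:* Put $v=(z,-1)$. By Definition 4, $k(z)=(2/\gamma)\|W^{-1/2}v\|^2$. Let $\psi$ be the angle from $W^{-1/2}r_0$ to $W^{-1/2}v$. Then $\ell(z)=\hat\lambda\sin^2\psi$, and

$$|d\psi/dz|=\det(W^{-1/2})/\|W^{-1/2}v\|^2,$$

which is a constant multiple of $1/k(z)$. So $\psi$ is uniform modulo $\pi$ under the normalized measure $dz/k(z)$. ∎

*Remark:* Here $k$ is quadratic, so $\Theta$ is constant. Then (7) gives $L1=1$ and $Lz=z$ exactly for large $t'$: run backward, the slopes form a martingale with two-point transitions. Compare the Azéma martingale [15], which is likewise built from Brownian zeros.

When the reachable sets are balls, neither the averaging nor the restriction to the plane is needed, and (3) is automatic.

**Theorem 6.** Let $n\ge2$, let $W$ be a multiple of the identity, and let $\rho=\|r_0\|$. Suppose that $\lambda_{\min}>0$, that Rule A is used, and that $y_0$ has a probability density. Then, in law, as $i\to\infty$ and $\varepsilon\to0$,

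$$\lambda_i\to\max\{\lambda_{\min},\hat\lambda\mathcal A\},\qquad(i\|y_i\|/\rho)^2\to\mathcal A,\qquad(\varepsilon N/\rho)^2\to\mathcal A.$$

Moreover $\mathbb E[\varepsilon N]\to2\rho/\pi$.

*Proof:* The point $w(y)$ is the projection of $r_0$ on the hyperplane. So the run stays in the plane spanned by $r_0$ and $y_0$. Given this plane, $y_0$ almost surely has a density in it, so we may take $n=2$. Then $c\equiv1/\rho$, $t_i=t_0+i/\rho$ and $\ell(z)=\hat\lambda/(1+z^2)$.

On the event $j\le\rho t_0<j+1$, with $j$ an integer, we have $z_i=z((i+j+1)/\rho)$. Apply Theorem 2(i) conditionally on each such event. It shows that the law of $z_i$ tends to $\kappa$. This gives the first two limits, since $\|y_i\|^2=t_i^{-2}/(1+z_i^2)$. The others follow from Theorem 4(ii). ∎

*Remark:* The exceptional null set in Theorem 3 can contain infinite runs. For balls, $q_i=t_iz_i$ obeys Boole's recursion with a growing coefficient,

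$$q_{i+1}=q_i-ct_i/q_i.$$

Take $t_0\ge c$, and let $K_i=\{q\mid\frac12\sqrt{ct_i}\le|q|\le\sqrt{ct_i}\}$. A point $q'\in K_{i+1}$ has a preimage of modulus $2ct_i/(|q'|+\sqrt{q'^2+4ct_i})$. This preimage lies in $K_i$, because $t_{i+1}\le2t_i$. By compactness, some orbit has $q_i\in K_i$ for all $i$. Its starting point satisfies $J(y_0)<\hat\lambda$, so it is admissible when $\lambda_{\min}$ is close to $\hat\lambda$.

On this run $\lambda_i\to\hat\lambda$, but $\hat\lambda-\mu_i$ has exact order $1/i$. Thus the bound on $\mu_i$ in Theorem 1 is attained by a run whose estimates converge, while typical oscillating runs achieve $O(1/i^2)$ in probability.

## VII. CONCLUSION.

For smooth, strongly convex planar problems with a point target, the oscillation permitted by Meyer and Polak occurs from almost every start under both rules considered. Under Rule A and condition (3), it is governed by the zeros of a Brownian motion, whatever the shape of the reachable sets.

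We have not determined the limit law under Rule B, for larger targets, or for sets other than balls in more than two dimensions. The almost-everywhere statements also do not cover Algorithm 2 of [1], which takes $\lambda_{\min}=0$ and starts at the single point $r_0$. The error bound of Theorem 1(i) does apply to it, for the problems of Section VI.
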